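# All Limit Laws of Partition-Based Conditional Empirical Processes at the Forecast Point for Missing at Random Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Central limit theorems for conditional empirical processes of functional ergodic data rest on a factorization of conditional small-ball probabilities that ergodicity does not imply. This work determines what happens without it, for a family of partitioning estimators evaluated at the current covariate. The data are stationary, and the responses are missing at random (MAR) and depend on the past only through the current covariate. Their conditional law is Hölder in total variation, and the class of sets is uniformly Donsker. The forecast time is uniform over the sample, or is its last instant if old observations are suitably discounted. Apart from an explicit bias term, the normalized process is asymptotically tight. Given the covariate, every limit law $\nu$ has second moments and satisfies $s^\kappa\nu\le\nu P_s$ for $0<s<1$, where $P_s$ is the Mehler semigroup of the Brownian bridge and $\kappa\in[0,1]$ depends only on the weights. Conversely, a single ergodic sequence has all such laws as subsequential limits. We derive a sharp, dimension-free comparison with the Gaussian law. For the ordinary partitioning estimator, the worst-case time-averaged error of the interval with critical value $z\ge1$ is exactly $ze^{(1-z^2)/2}$, so that $1.96$ becomes $3.04$. No finite correction exists for the Nadaraya–Watson estimator in Hilbert space.

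**Keywords:** conditional distribution; empirical process; ergodic functional data; missing at random; Ornstein–Uhlenbeck semigroup; confidence band

**MSC:** 62G20; 62G15; 60F17; 60G10; 60G40

## 1. Introduction

Conditional empirical processes underlie simultaneous inference on conditional distributions. Their weak convergence was studied in Ref. [1] for independent data and in Ref. [2] for classes of sets under strong mixing. For covariates in a function space, the basic reference is [3]. The authors of Ref. [4] replaced mixing by ergodicity and a martingale argument, and Ref. [5] allowed responses that are missing at random. Bouzebda, Souddi and Madani [6] brought these lines together by studying the conditional set-indexed process for MAR functional ergodic data.

The attraction of this theory is that it needs no mixing rate. However, it assumes considerably more than ergodicity. Hypothesis (H1) of Ref. [6], inherited from Ref. [4], requires the probability of a small ball *given the past* to factorize in the same way as its marginal probability. This excludes even the standard non-mixing covariate sequence $X_t=(X_{t-1}+\epsilon_t)/2$ with Bernoulli innovations [7]. Its role is that of the stability condition of Ref. [8]: it makes the local sample size asymptotically deterministic.

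Much less is known without such a condition. The authors of Ref. [9] obtain random rates at a fixed point, with a logarithmic factor, and note that the law of the iterated logarithm prevents a bound on self-normalized sums. Ref. [10] proves consistency of forecasts for every stationary process, but gives no limit law. For adaptive experiments, Ref. [11] restores normality with weights built from known assignment probabilities, which are unavailable here.

The objective of this study is to find the limit theory that ergodicity itself provides. We keep the Markov and MAR structure of Ref. [6] and remove the small-ball factorization. We use cells in place of balls, and we evaluate the estimator at the covariate whose response is to be forecast or imputed. Under the assumptions of Section 2.1, which include Hölder continuity in total variation and either a uniform forecast time or discounting, we obtain the following.

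- The stochastic term is asymptotically tight, with no logarithmic loss, and its limit laws satisfy one explicit inequality (Theorem 1).
- This inequality converts a Gaussian error probability into a guaranteed one, by a sharp rule that does not depend on the class of sets (Theorem 2).
- Every solution with second moments is a limit law for one and the same ergodic sequence (Theorem 3).

Several tools are borrowed. Recursive regression estimates go back to Ref. [12]. Descriptions of stopped and occupation measures by linear constraints are classical [13,14]. Parabolic cylinder and related functions govern square-root boundaries and best constants for stopped Brownian motion [15,16]. Theorem 2 relies on Borell's rearrangement inequality [17] and parallels the comparison of Gaussian eigenfunctions in Ref. [18]. The function $ze^{(1-z^2)/2}$ is known, in a different role, as a lower bound for Bayes factors [19].

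Section 2 introduces the process and the assumptions. Section 3 states the main results, and Section 3.1 discusses the smoothing parameters. Section 4 gives confidence statements for partially labeled data, and Section 5 concludes. All proofs are in Appendix A.

## 2. The Set-Indexed Conditional Empirical Process

Let $(X_t,Y_t,\delta_t)_{t\ge1}$ be strictly stationary, with generic term $(X,Y,\delta)$. The covariate $X$ takes values in a complete separable metric space $(\mathcal E,d_{\mathcal E})$. The response $Y\in\mathbb R^d$ is observed if $\delta=1$ and is missing if $\delta=0$. Put
$$\mathfrak G_{t-1}=\sigma\big((X_i,Y_i,\delta_i)_{i<t},X_t\big),\qquad \mu(C\mid x)=\mathbb P(Y\in C\mid X=x).$$

Fix a horizon $n$, a countable Borel partition $\mathcal A_n$ of $\mathcal E$, and numbers $\kappa_n,\lambda_n\in(0,1]$. At time $t$, a cell $A$ holds the observations $I_t(A)=\{i<t:\delta_i=1,\ X_i\in A\}$, with weights $w_{i,t}$. Let $V_t(A)=\sum_{i\in I_t(A)}w_{i,t}^2$. An omitted argument $A$ always means the cell containing $X_t$. The weights are updated from time $t$ to time $t+1$ in two steps.

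1. If $\delta_t=1$, the existing weights in the cell of $X_t$ are multiplied by $\theta(V_t)=\big(1-(1-\kappa_n)/V_t\big)_+^{1/2}$, and $Y_t$ enters with weight $1$. The sum of squared weights in this cell becomes
$$V_t^+=\max(1,V_t+\kappa_n).\tag{1}$$
2. All weights in all cells are multiplied by $\lambda_n^{1/2}$.

The estimator and its effective sample size are
$$\widehat\mu_t(C)=\frac{\sum_{i\in I_t}w_{i,t}\mathbb 1_{\{Y_i\in C\}}}{\sum_{i\in I_t}w_{i,t}},\qquad N_t=\frac{\big(\sum_{i\in I_t}w_{i,t}\big)^2}{V_t}.$$
For a class $\mathcal C$ of Borel sets, the conditional empirical process is
$$Z_{n,t}(C)=\sqrt{N_t}\,\big(\widehat\mu_t(C)-\mu(C\mid X_t)\big),\qquad C\in\mathcal C.\tag{2}$$
All statistics of an empty cell are set to zero.

The choice $\kappa_n=\lambda_n=1$ gives the ordinary partitioning estimator, and $N_t$ is then the number of observed responses in the cell. Taking $\lambda_n<1$ adds exponential discounting. Taking $\kappa_n<1$ favors the more recent visits to a cell.

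### 2.1. Assumptions and Notation

We write $\|\cdot\|$ for the norm of $\ell^\infty(\mathcal C)$, and weak convergence is understood as in Ref. [20]. Let $\alpha_{m,x}$ be the empirical process of $m$ independent draws from $\mu(\cdot\mid x)$. Put $\rho_x(C,C')=\mu(C\triangle C'\mid x)$ and
$$\|z\|_{x,\varepsilon}=\sup\{|z(C)-z(C')|:\rho_x(C,C')\le\varepsilon\}.$$
Let $\phi_n(x)$ be the probability that $X$ falls in the cell of $x$, and let $m_n=\min\{n,1/(1-\lambda_n)\}$.

**(A1)** There is a measurable $\pi:\mathcal E\to(0,1]$ such that, for all Borel sets $B$,
$$\mathbb P(\delta_t=1,\,Y_t\in B\mid\mathfrak G_{t-1})=\pi(X_t)\,\mu(B\mid X_t).$$

**(A2)** For some $L\ge0$ and $\beta>0$, we have $|\mu(B\mid x)-\mu(B\mid x')|\le L\,d_{\mathcal E}(x,x')^\beta$ for all $x,x'$ and all Borel sets $B$.

**(A3)** The class $\mathcal C$ is countable, it is totally bounded for each $\rho_x$, and
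$$\lim_{\varepsilon\to0}\limsup_{m\to\infty}\sup_x\mathbb E\|\alpha_{m,x}\|_{x,\varepsilon}^4=0.$$

**(A4)** The cells have diameters at most $h_n\to0$. Moreover, $\kappa_n\to\kappa\in[0,1]$, and $\kappa_nm_n\phi_n(X)\to\infty$ in probability.

**(A5)** The forecast time $T$ is of one of two kinds:

- (i) $T$ is uniform on $\{1,\dots,n\}$ and independent of the data;
- (ii) $T=n$, and $m_n\log n=o(n)$.

By (A3), the $\mu(\cdot\mid x)$-Brownian bridge has a tight law $\gamma_x$ on $\ell^\infty(\mathcal C)$. For a tight centered Gaussian law $\gamma$ on $\ell^\infty(\mathcal C)$ or $\mathbb R^k$, the Mehler semigroup is
$$P_sf(z)=\int f\big(\sqrt s\,z+\sqrt{1-s}\,y\big)\,\gamma(dy),\qquad 0<s\le1.$$
It is symmetric on $L^2(\gamma)$.

**Definition 1.** The set $\mathcal K_\kappa(\gamma)$ consists of the tight probability measures $\nu$ that have square-integrable coordinates and satisfy
$$s^\kappa\,\nu(B)\le\nu P_s(B)\qquad\text{for all Borel }B\text{ and }0<s<1.\tag{3}$$

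These sets increase with $\kappa$. For $\kappa=0$, both sides of (3) are probability measures and so coincide. Letting $s\to0$ gives $\mathcal K_0(\gamma)=\{\gamma\}$.

### 2.2. Comments on the Assumptions

Condition (A1) is the joint form of the MAR mechanism and the Markov condition (H3)(i) of Ref. [6]. The function $\pi$ need not be continuous or bounded away from zero. The covariate $X_t$ may depend in any way on earlier covariates, responses and missingness indicators.

Condition (A2) is stronger than (H2) of Ref. [6], since it is global and concerns all Borel sets. Condition (A3) holds for every countable Vapnik–Chervonenkis class ([20], Theorems 2.8.2, 2.8.3 and 2.14.1). Condition (A4) is the analogue of $n\phi(h_n)\to\infty$ and involves only the marginal law of $X$. Under (A5)(i), an error probability is the expected proportion of errors among $n$ successive forecasts.

## 3. Main Results

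**Theorem 1** (Limit laws). *Assume (A1)–(A5). Then $\kappa_nm_n\phi_n(X_T)/N_T=O_{\mathbb P}(1)$. On an extension of the probability space there are processes $W_n$ such that*
$$\|Z_{n,T}-W_n\|\le2Lh_n^\beta\sqrt{N_T}+o_{\mathbb P}(1),\tag{4}$$
*with the following properties.*

*(i) Every subsequence of $(X_T,W_n)$ has a further subsequence that converges weakly in $\mathcal E\times\ell^\infty(\mathcal C)$ to a tight limit $(X,W)$.*

*(ii) For every such limit, the conditional law $\nu_x$ of $W$ given $X=x$ belongs to $\mathcal K_\kappa(\gamma_x)$ for almost every $x$.*

*In particular, if $\kappa=0$, the whole sequence converges and $\nu_x=\gamma_x$.*

The first term on the right of (4) bounds the smoothing bias. If it tends to zero in probability, the conclusions hold for $Z_{n,T}$ itself.

We next describe the size of $\mathcal K_\kappa(\gamma)$. Let $\varphi$ and $\overline\Phi$ be the standard normal density and tail function. For $0<\kappa\le1$, put $H_\kappa(z)=e^{z^2/4}\mathsf D_{2\kappa}(z)$, where $\mathsf D_{2\kappa}$ is the parabolic cylinder function ([21], Chapter 12). It solves $H''-zH'+2\kappa H=0$ and has a largest real zero $z_\kappa$. As $z\to\infty$, we have $H_\kappa(z)\sim z^{2\kappa}$ and $H_\kappa'(z)\sim2\kappa z^{2\kappa-1}$. Define
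$$\psi_\kappa(z)=\frac{\int_{\max(z,z_\kappa)}^\infty H_\kappa\varphi}{\int_{z_\kappa}^\infty H_\kappa\varphi},\qquad \Psi_\kappa(p)=\psi_\kappa\big(\overline\Phi^{-1}(p)\big),\qquad\Psi_0(p)=p.$$
Since $H_{1/2}(z)=z$ and $H_1(z)=z^2-1$,
$$\psi_{1/2}(z)=e^{-z^2/2}\quad(z\ge z_{1/2}=0),\qquad\psi_1(z)=z\,e^{(1-z^2)/2}\quad(z\ge z_1=1).\tag{5}$$

**Theorem 2** (Sharp Gaussian comparison). *Let $0<\kappa\le1$ and $\nu\in\mathcal K_\kappa(\gamma)$. Then*
$$\nu(B)\le\Psi_\kappa\big(\gamma(B)\big)\qquad\text{for every Borel set }B.\tag{6}$$
*In particular, $\nu$ has a density in $L^2(\gamma)$.*

*Let $\ell$ be a coordinate, scaled to have variance one under $\gamma$. If $z_\kappa\ge0$, then also*
$$\nu(|\ell|>z)\le\psi_\kappa(z).\tag{7}$$
*The law $\nu^*$ whose $\gamma$-density is proportional to $H_\kappa(\ell)\mathbb 1_{\{\ell>z_\kappa\}}$ belongs to $\mathcal K_\kappa(\gamma)$. It gives equality in (6) for all sets $\{\ell>z\}$, and in (7) for all $z$ when $z_\kappa\ge0$.*

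The next result shows that Theorem 1 cannot be improved, even for ergodic data with no missing responses and no bias.

**Theorem 3** (Every law occurs). *Let $\mu$ be a law on $\mathbb R^d$ such that (A3) holds with $\mu(\cdot\mid x)\equiv\mu$, and let $\gamma$ be the law of its Brownian bridge. Let $\kappa_n\to\kappa>0$, and let $\mathcal A_n$ be the partition of $[0,1]$ into $2^{b_n}$ dyadic intervals, where $\log n=o(2^{b_n})$ and $2^{b_n}=o(m_n)$.*

*There is a stationary ergodic sequence with $\delta_t\equiv1$, with $X_t$ uniform on $[0,1]$, and with $Y_t\sim\mu$ independent of $\mathfrak G_{t-1}$, such that, under (A5), the set of subsequential weak limits of $Z_{n,T}$ is exactly $\mathcal K_\kappa(\gamma)$.*

Thus, in the setting of Theorem 3, the central limit theorem holds for all ergodic sequences satisfying (A1) if and only if $\kappa=0$.

The last result explains why cells are used in place of balls.

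**Proposition 1.** *Let $K$ be a kernel that is continuous and positive on $[0,1)$ and vanishes on $(1,\infty)$. There are a stationary ergodic sequence with $X_t\in\ell^2$ and $\delta_t\equiv1$, and bandwidths $h_n\to0$, such that:*

*(i) $Y_t$ is a symmetric sign, independent of $\mathfrak G_{t-1}$;*

*(ii) $n\,\mathbb P(d_{\mathcal E}(X,x)\le h_n/2)\to\infty$ for almost every $x$;*

*(iii) with $T$ as in (A5)(i) and $K_i=K(d_{\mathcal E}(X_i,X_T)/h_n)$, the studentized Nadaraya–Watson statistic $\sum_{i<T}K_iY_i\big/\big(\sum_{i<T}K_i^2\big)^{1/2}$ tends to $+\infty$ in probability along a subsequence.*

### 3.1. The Choice of the Smoothing Parameters

Theorem 1 gives
$$\|\widehat\mu_T-\mu(\cdot\mid X_T)\|=O_{\mathbb P}\Big(h_n^\beta+\big(\kappa_nm_n\phi_n(X_T)\big)^{-1/2}\Big).$$
For $\lambda_n=1$ and $\kappa>0$, this is the usual bound for independent data. With cubic cells in $[0,1]^p$, it yields the rate $n^{-\beta/(2\beta+p)}$.

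The choice $m_n=n/\log^2n$ gives statements at the fixed time $n$, at a logarithmic cost. Letting $\kappa_n\to0$ restores the Gaussian limit at the cost of a factor $\kappa_n^{-1/2}$, which may grow arbitrarily slowly.

## 4. Applications to Confidence Bands with Partially Labeled Data

**Corollary 1.** *Assume (A1)–(A5), and let $z>0$.*

*(i) Suppose that $\kappa>0$ and $z_\kappa\ge0$. If $C\in\mathcal C$ and $0<\mu(C\mid X)<1$ almost surely, then*
$$\limsup_{n\to\infty}\mathbb P\left(|\widehat\mu_T(C)-\mu(C\mid X_T)|>z\sqrt{\frac{\widehat\mu_T(C)(1-\widehat\mu_T(C))}{N_T}}+2Lh_n^\beta\right)\le\psi_\kappa(z).$$
*Equality holds for the sequence of Theorem 3, for which $L=0$.*

*(ii) If $\gamma_x(\|\cdot\|\ge z)\le p$ for all $x$, then*
$$\limsup_{n\to\infty}\mathbb P\left(\|\widehat\mu_T-\mu(\cdot\mid X_T)\|>\frac z{\sqrt{N_T}}+2Lh_n^\beta\right)\le\Psi_\kappa(p).$$

*If $\mathbb P(\delta=0)>0$, both upper bounds also hold conditionally on $\delta_T=0$.*

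In classification, part (i) gives an interval for a class probability that is valid among the unlabeled observations. The following numerical consequences come from (5).

- For $\kappa=1$, we have $\psi_1(1.96)\approx0.473$. The nominal 95% interval therefore has worst-case coverage of about 52.7%. The critical value $3.04$ guarantees 95%, and $3.03$ does not.
- For $\kappa=1/2$, the critical value is $\sqrt{2\log20}\approx2.45$. If $\lambda_n=1$, a cell with $j$ observed responses has weights close to $\sqrt{i/j}$, $i\le j$, so $N_t\sim8j/9$. On the scale of the ordinary estimator, this amounts to $2.60$ in place of $3.04$.
- For a conditional distribution function on $\mathbb R$, part (ii) applies with $p=2e^{-2z^2}$. For $\kappa=1$, replacing Kolmogorov's constant $1.36$ by $1.93$ gives a band of asymptotic level at least 95%.

## 5. Concluding Remarks

For the partitioning estimators and forecast times considered here, the limit theory under ergodicity is described completely by inequality (3). Feedback from the responses to the covariates can destroy normality, but only by the amount given in Theorem 2. Inference is therefore possible without a mixing rate or a conditional small-ball assumption.

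We have not treated a fixed evaluation point, the undiscounted estimator at a deterministic time, or data-driven partitions. Inequality (6) is sharp for half-spaces but may be conservative for a particular band. It would be of interest to compute the exact worst case of the Kolmogorov band over $\mathcal K_\kappa(\gamma)$.

## Appendix A

The time $T$ is uniform unless stated otherwise, and $c$ denotes a constant that may change from line to line. An *observed visit* to $A$ is a time $t$ with $X_t\in A$ and $\delta_t=1$. By Poincaré's recurrence theorem, a cell with one observed visit almost surely has infinitely many.

**Lemma A1.** *Assume (A1) and (A4). If $E_t\in\mathfrak G_{t-1}$ for all $t$, then for every $\varepsilon>0$,*
$$\mathbb P(E_T)\le\mathbb P(\pi(X)<\varepsilon)+\varepsilon^{-1}\mathbb P(E_T,\delta_T=1).\tag{8}$$
*Moreover, $\kappa_nm_n\phi_n(X_T)/V_T=O_{\mathbb P}(1)$. In particular, $V_T\to\infty$ in probability.*

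**Proof.** Inequality (8) follows from $\mathbb P(E_t,\delta_t=1)=\mathbb E[\pi(X_t)\mathbb 1_{E_t}]$.

Fix a cell $A$ and a level $v>0$, and follow $\min(V_t(A),v+\kappa_n)$ in time. Step 1 of the update never decreases this quantity, and increases it by at least $\kappa_n$ at an observed visit with $V_t<v$. Step 2 decreases it by at most $(1-\lambda_n)(v+\kappa_n)$. The number of observed visits to $A$ up to time $n$ with $V_t<v$ is therefore at most
$$(v/\kappa_n+1)\big(1+n(1-\lambda_n)\big)\le2(v/\kappa_n+1)\,n/m_n.$$
Its expectation is also at most $n\mathbb P(X\in A)$. Taking $v=\varepsilon\kappa_nm_n\mathbb P(X\in A)$ and summing over cells gives
$$\mathbb P\big(\delta_T=1,\ V_T<\varepsilon\kappa_nm_n\phi_n(X_T)\big)\le2\varepsilon+\mathbb E\min\Big(1,\frac2{m_n\phi_n(X)}\Big)=2\varepsilon+o(1).$$
Now apply (8). □

**Lemma A2.** *Let $\xi_t$ be $\mathfrak G_t$-measurable scalars, or processes indexed by $\mathcal C$. Suppose that, given $\mathfrak G_{t-1}$ and $\delta_t=1$, the law of $\xi_t$ is centered and depends only on the cell $A$ of $X_t$. Let $\|\cdot\|_A$ be measurable seminorms with $\|\xi_t\|_A\le2$. Suppose that, for every $A$ and every $m\ge m_0\ge1$, a sum $S_m$ of $m$ independent variables with the law attached to $A$ satisfies $\mathbb E\|S_m\|_A^4\le\sigma^4m^2$. Put*
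$$M_t(A)=V_t(A)^{-1/2}\sum_{i\in I_t(A)}w_{i,t}\xi_i.$$
*Then, with the seminorm of the cell of $X_T$ and a universal constant $c$,*
$$\mathbb E\big[\delta_T\|M_T\|^4\big]\le c\,\sigma^4+c\,m_0^3\,\mathbb P(V_T<m_0).$$

**Proof.** Fix $A$ and number its observed visits $j=1,2,\dots$. Let $n_A$ of them occur by time $n$. Write $\xi^{(j)}$ and $v_j$ for the values of $\xi_t$ and $V_t^+$ at visit $j$. Then $v_1=1$ and $1\le v_{j+1}\le v_j+1$. Discounting does not change $M_t(A)$. Hence the value of $M_t$ at visit $j$ is $M^{(j-1)}$, where $M^{(0)}=0$ and
$$M^{(j)}=(1-1/v_j)^{1/2}M^{(j-1)}+v_j^{-1/2}\xi^{(j)}.\tag{9}$$

Divide the visits into blocks $[j_e,j_{e+1})$ by setting $j_1=1$, $u_e=v_{j_e}$ and
$$j_{e+1}=\min\big(j_e+\lceil u_e\rceil,\ \inf\{j>j_e:v_j<u_e/2\}\big).$$
Let $\zeta_e$ be the largest seminorm among the first $\lceil u_e\rceil$ partial sums of $\xi^{(j_e)},\xi^{(j_e+1)},\dots$.

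For $j$ in block $e$, the coefficients of $\xi^{(j_e)},\dots,\xi^{(j)}$ in $M^{(j)}$ are nonnegative and nondecreasing. The last one is $v_j^{-1/2}\le(2/u_e)^{1/2}$. Summation by parts therefore gives
$$\|M^{(j)}\|\le\varrho_j\|M^{(j_e-1)}\|+3u_e^{-1/2}\zeta_e,\qquad\varrho_j^2=\prod_{i=j_e}^j(1-1/v_i)\le1.\tag{10}$$

For the last index $j$ of the block, we claim that
$$u_{e+1}\varrho_j^4\le u_e/2,\qquad u_{e+1}\le u_e/2+2(j_{e+1}-j_e).\tag{11}$$
Both are clear if $u_{e+1}<u_e/2$. Otherwise the block has length $l=\lceil u_e\rceil$, and $u_{e+1}\le u_e+l\le2l$. Since $v_{j_e+i}\le u_e+i$, the product in (10) is at most a telescoping one:
$$\varrho_j^2\le\frac{u_e-1}{u_e+l-1}\le\frac{u_e}{u_e+l}\le\frac12.$$
This proves (11).

Put $y_e=u_e^{1/4}\|M^{(j_e-1)}\|$, so that $y_1=0$. From (10), (11) and $u_{e+1}\le3u_e$,
$$y_{e+1}\le2^{-1/4}y_e+4u_e^{-1/4}\zeta_e.$$
In the following sums, $e$ ranges over the blocks with $j_e\le n_A$. Minkowski's inequality gives $\sum_ey_e^4\le c\sum_e\zeta_e^4/u_e$. A block has at most $2u_e$ elements, so (10) yields
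$$\sum_{j\le n_A}\|M^{(j-1)}\|^4\le c\sum_e\big(y_e^4+\zeta_e^4/u_e\big)\le c\sum_e\zeta_e^4/u_e.$$
The second part of (11) gives $\sum_eu_e\le6n_A$.

Whether a block starts at time $t$, and its level $u_e$, are determined by $\mathfrak G_{t-1}$ and $\delta_t$. By Doob's optional skipping theorem, $\xi^{(j_e)},\xi^{(j_e+1)},\dots$ are conditionally independent, with the law attached to $A$. If $u_e\ge m_0$, Doob's maximal inequality bounds the conditional mean of $\zeta_e^4/u_e$ by $c\sigma^4u_e$. If $u_e<m_0$, then $\zeta_e^4/u_e\le cm_0^3$, and $V_t<m_0$ at the first visit of the block. Take expectations, sum over cells and divide by $n$. □

**Proof of Theorem 1.** The weights are at most one, so $N_t\ge V_t$. The first assertion follows from Lemma A1.

*Step 1: the bias.* Choose a point $x_A$ in each cell, and take $n$ so large that $\eta=Lh_n^\beta<1$. By (A2), for $x\in A$ the laws $\mu(\cdot\mid x)$ and $\mu(\cdot\mid x_A)$ have a common component of mass $1-\eta$. Hence there is a triple $(Y,\widetilde Y,U)$, with law measurable in $x$, such that $Y\sim\mu(\cdot\mid x)$, $\widetilde Y\sim\mu(\cdot\mid x_A)$, $U$ is Bernoulli with mean $\eta$, and $Y=\widetilde Y$ on $\{U=0\}$.

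Using independent uniform variables, draw $(\widetilde Y_t,U_t)$ from its conditional law given $(X_t,Y_t)$. Add the uniform variables of times $i<t$ to $\mathfrak G_{t-1}$. Stationarity and (A1) are preserved. For $X_t\in A$, put
$$\xi_t(C)=\mathbb 1_{\{\widetilde Y_t\in C\}}-\mu(C\mid x_A).$$
Define $M_t$ as in Lemma A2, and set $W_n=M_T$. Then
$$\|Z_{n,T}-W_n\|\le V_T^{-1/2}\sum_{i\in I_T}w_{i,T}(U_i+\eta)=2\eta\sqrt{N_T}+V_T^{-1/2}\sum_{i\in I_T}w_{i,T}(U_i-\eta).$$
Lemma A2 applies to the scalars $U_t-\eta$, with $m_0=1$ and $\sigma^4\le c\eta$. Together with Lemma A1, it shows that the last term is $o_{\mathbb P}(1)$. This proves (4).

*Step 2: tightness.* Lemma A2 applied to one coordinate gives
$$\mathbb E\big[\pi(X_T)W_n(C)^4\big]=\mathbb E\big[\delta_TW_n(C)^4\big]\le c.\tag{12}$$
By (8), each coordinate is tight.

Let $\Gamma\subset\mathcal E$ be compact. By (A2) and (A3), the class $\mathcal C$ is totally bounded for $\sup_{x\in\Gamma}\rho_x$. Split it into finitely many parts of diameter at most $\varepsilon$ for this semimetric. If $X_T\in\Gamma\cap A$ and $\eta\le\varepsilon$, the oscillation of $W_n$ on each part is at most $\|W_n\|_{x_A,2\varepsilon}$.

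Apply Lemma A2 with these seminorms. By (A3), we can make $\sigma$ arbitrarily small by choosing $\varepsilon$ small and then $m_0$ large. By Lemma A1 and the tightness of $X$, the largest oscillation can thus be made arbitrarily small in probability, for all large $n$. So $W_n$ is asymptotically tight ([20], Theorem 1.5.6) and asymptotically measurable ([20], Lemma 1.5.2). Prohorov's theorem gives (i).

*Step 3: the inequality.* Work along a convergent subsequence. Fix $C_1,\dots,C_k\in\mathcal C$, and regard $\xi_t$, $M_t$ and $W$ as vectors in $\mathbb R^k$. Let $\Sigma_x$ be the corresponding covariance matrix of $\gamma_x$, and put
$$\mathcal L_xf(z)=\tfrac12\operatorname{tr}\big(\Sigma_x\nabla^2f(z)\big)-\tfrac12z\cdot\nabla f(z).$$
Take $f\ge0$ in $C_c^\infty(\mathbb R^k)$ and a bounded Lipschitz function $g\ge0$ on $\mathcal E$. Consider
$$\Pi_t=\sum_Ag(x_A)\,V_t(A)\,f(M_t(A))\ge0,\qquad\Pi_1=0.$$
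Discounting can only decrease $\Pi_t$. At an observed visit to $A$, the first update step changes it by
$$g(x_A)\Big[V_t^+\big(f(M_t^+)-f(M_t)\big)+(V_t^+-V_t)f(M_t)\Big],$$
where $M_t^+$ is given by (9). We have
$$M_t^+-M_t=\frac{\xi_t}{\sqrt{V_t^+}}-\frac{M_t}{2V_t^+}+O\Big(\frac{|M_t|}{(V_t^+)^2}\Big).$$
By (1), $V_t^+-V_t$ equals $\kappa_n$ if $V_t\ge1$, and is always at most one. A Taylor expansion shows that the conditional mean of the bracket, given $\mathfrak G_{t-1}$ and $\delta_t=1$, is at most
$$(\kappa_nf+\mathcal L_{x_A}f)(M_t)+c\,(1+|M_t|^3)(V_t^+)^{-1/2}.$$

Sum over $t\le n$ and divide by $n$. The remainder vanishes by (12), Hölder's inequality and Lemma A1. Replacing $x_A$ by $X_t$ costs $O(h_n+\eta)$. Thus
$$0\le n^{-1}\mathbb E\,\Pi_{n+1}\le\mathbb E\big[\pi(X_T)g(X_T)(\kappa f+\mathcal L_{X_T}f)(W_n)\big]+o(1).$$
Apart from $\pi$, the integrand is bounded and continuous. The law of $X_T$ does not depend on $n$, so we may approximate $\pi$ in $L^1$ by bounded continuous functions and pass to the limit. Since $g$ is arbitrary and $\pi>0$,
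$$\int(\kappa f+\mathcal L_xf)\,d\nu_x\ge0\qquad\text{for almost every }x.\tag{13}$$
The same approximation, applied to truncations in (12), gives $\int|z|^4d\nu_x<\infty$ for almost every $x$.

By separability in the $C^2$ norm, one null set serves for all $f$ and all finite subfamilies of $\mathcal C$. A smooth cutoff and dominated convergence extend (13) to all bounded smooth $f\ge0$ with bounded derivatives. We may therefore apply it to $P_{e^{-r}}f$, for the semigroup of $\gamma_x$:
$$\frac d{dr}\Big(e^{\kappa r}\int P_{e^{-r}}f\,d\nu_x\Big)=e^{\kappa r}\int(\kappa+\mathcal L_x)P_{e^{-r}}f\,d\nu_x\ge0.$$
This gives (3) for cylinder sets. Both measures in (3) live on a separable closed subspace, whose Borel $\sigma$-field is generated by the cylinder sets. The monotone class theorem completes the proof of (ii).

*Step 4: the fixed time.* Suppose that $m_n\log n=o(n)$, and keep $T$ uniform. Run a second copy of the estimator, started empty at time $n-T+1$, and mark it with primes. By stationarity, its statistics at time $n$, jointly with $X_n$, have the law of the original ones at time $T$.

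Fix a cell. The map in (1) is nondecreasing and 1-Lipschitz. Hence $0\le V-V'\le n\lambda_n^l$ after $l$ steps. Writing $\theta=\theta(V)$ and $\theta'=\theta(V')$, with $\theta(0)=0$, we have
$$(\theta-\theta')^2V'\le(\theta^2-\theta'^2)V'\le\theta^2V-\theta'^2V'\le V-V'.$$
The Euclidean distance $e_l$ between the two weight vectors therefore satisfies $e_0\le\sqrt n$ and $e_{l+1}\le\lambda_n^{1/2}\big(e_l+(n\lambda_n^l)^{1/2}\big)$. So $e_l\le(l+1)\sqrt n\,\lambda_n^{l/2}$.

On $\{T>\varepsilon n\}$, the final distance is smaller than every power of $n$. Also $V_n\ge V_n'\to\infty$ in probability. Hence the normalized sums of Step 1 differ by $o_{\mathbb P}(1)$ between the two runs. All the conclusions pass to time $n$, with the same limits along the same subsequences. □

**Lemma A3.** *Let $0<\kappa\le1$. Let $F(z)=\mathbb P(R>z)$ for a real random variable $R$, and let $G$ be standard normal and independent of $R$. Suppose that $z^2F(z)\to0$ as $z\to+\infty$, and that*
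$$s^\kappa F(z)\le\mathbb P\big(\sqrt s\,R+\sqrt{1-s}\,G>z\big)\qquad(z\in\mathbb R,\ 0<s<1).$$
*Then $F(z)\le F(z_\kappa)\psi_\kappa(z)$ for $z\ge z_\kappa$.*

**Proof.** The right side of the hypothesis is $\mathbb EF\big((z-\sqrt{1-s}\,G)/\sqrt s\big)$. Integrate against $\chi\ge0$ in $C_c^\infty(\mathbb R)$ and change variables:
$$s^{\kappa-1/2}\int F\chi\,dz\le\int F\,P_s\chi\,dz.$$
Equality holds at $s=1$, and $(P_{e^{-r}}\chi-\chi)/r\to(\chi''-z\chi')/2$ in $L^1(dz)$. Differentiating at $s=1$ gives
$$F''+zF'+2\kappa F\ge0$$
in the sense of distributions.

On $(z_\kappa,\infty)$, the function $\psi=\psi_\kappa$ is positive. It solves the corresponding equation, because $(H_\kappa'\varphi)'=-2\kappa H_\kappa\varphi$. For $Q=F/\psi$ it follows that
$$\big(e^{z^2/2}\psi^2Q'\big)'=e^{z^2/2}\psi\,(F''+zF'+2\kappa F)\ge0.$$
Thus $e^{z^2/2}\psi^2Q'$ is a nondecreasing function. Suppose that it is positive at some point $z_0$. Since $\psi(z)\asymp z^{2\kappa-1}e^{-z^2/2}$, we get, for large $z$ and some $c,c'>0$,
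$$F(z)\ge c\,\psi(z)\int_{z_0}^ze^{-y^2/2}\psi(y)^{-2}dy\ge c'z^{-2\kappa}.$$
This contradicts $z^2F(z)\to0$. Hence $Q$ is nonincreasing, and the claim follows from $\psi(z_\kappa)=1$. □

**Proof of Theorem 2.** For $z<z_\kappa$, inequality (7) is trivial. For $z\ge z_\kappa$, apply Lemma A3 to $\ell$ and $-\ell$ and add the results. The events $\{\ell>z_\kappa\}$ and $\{-\ell>z_\kappa\}$ are disjoint when $z_\kappa\ge0$.

Every Borel set can be approximated by cylinder sets in $(\nu+\gamma)$-measure, and $\Psi_\kappa$ is continuous. It thus suffices to prove (6) in $\mathbb R^k$. If a linear form $\ell_0$ vanishes $\gamma$-almost everywhere, then (3) and the second moments give
$$s^\kappa\nu(|\ell_0|>\varepsilon)\le\nu\big(|\ell_0|>\varepsilon/\sqrt s\big)=o(s)\qquad(s\to0).$$
So $\nu$ lives on the support of $\gamma$, and we may assume that $\gamma$ is standard. By (3), $\nu$ has a density $q$ with respect to $\gamma$.

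Let $q^\sharp$ be the nondecreasing function on $\mathbb R$ whose distribution under $\varphi(z)dz$ is that of $q$ under $\gamma$. Let $R$ have density $q^\sharp\varphi$. Its tail function is
$$F(z)=\max\{\nu(B):\gamma(B)=\overline\Phi(z)\}.$$
Borell's theorem [17] states that, among sets $B_1,B_2$ of given Gaussian measures, $\int\mathbb 1_{B_1}P_s\mathbb 1_{B_2}\,d\gamma$ is largest for parallel, nested half-spaces. Apply it to the level sets of $q$ and to a set $B$ attaining $F(z)$:
$$s^\kappa F(z)\le\int q\,P_s\mathbb 1_B\,d\gamma\le\int q^\sharp\,P_s\mathbb 1_{(z,\infty)}\,\varphi=\mathbb P\big(\sqrt s\,R+\sqrt{1-s}\,G>z\big).$$
The $\gamma$-density of $P_{1/2}(y,\cdot)$ is at most $2^{k/2}e^{|y|^2/2}$. So (3) with $s=1/2$ gives
$$F(z)\le2\nu(|y|>z/2)+2^{1+k/2}e^{z^2/8}\,\overline\Phi(z)=o(z^{-2}).$$
Lemma A3 now yields $F\le\psi_\kappa$, which is (6).

Return to the original space. By (6), $\nu$ has a $\gamma$-density $q$. We have $\nu\in\mathcal K_1(\gamma)$ and $\Psi_1(p)\le cp\log(e/p)$. For $p=\gamma(q>y)$ this gives $yp\le cp\log(e/p)$, that is, $p\le e^{1-y/c}$. Hence $q\in L^2(\gamma)$.

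Finally, let $q^*=H_\kappa\mathbb 1_{(z_\kappa,\infty)}$. Let $O_r$ be the real Ornstein–Uhlenbeck process with semigroup $P_{e^{-r}}$, started at $z>z_\kappa$, and let $\tau$ be its hitting time of $z_\kappa$. By Itô's formula and the polynomial growth of $H_\kappa$ on $[z_\kappa,\infty)$, the process $e^{\kappa r}H_\kappa(O_r)$ stopped at $\tau$ is a martingale. Therefore
$$q^*(z)=e^{\kappa r}\,\mathbb E\big[H_\kappa(O_r);\tau>r\big]\le e^{\kappa r}P_{e^{-r}}q^*(z).$$
The inequality is trivial for $z\le z_\kappa$. By symmetry of $P_s$, it gives (3) for $\nu^*$. The cases of equality follow from the definition of $\psi_\kappa$. □

For the converse, fix $0<\kappa\le1$ and put $a=(1-\kappa)/(2\kappa)$. Let $\Theta$ be the law on $[0,1]$ with $\Theta([0,v])=v^a$ for $v>0$. For a continuous path $\omega$ in $\mathbb R^k$, define $\mathcal Z_\omega(0)=0$ and
$$\mathcal Z_\omega(u)=(\kappa u)^{-1/2}\int\big(\omega(u)-\omega(uv)\big)\,\Theta(dv),\qquad u>0.$$
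If $\omega$ is a Brownian motion with $\omega(1)\sim\gamma$, this equals $(\kappa u)^{-1/2}\int_0^u(v/u)^a\,d\omega(v)$. It is then a Markov process with marginal law $\gamma$, and its transition operator from $u$ to $u'$ is $P_{(u/u')^{1/\kappa}}$.

A *simple rule* $\tau$ is given by times $1=u_0<\dots<u_l$ and continuous functions $p_j:\mathbb R^k\to[0,1]$. On reaching $u_j$ with $j<l$, it continues with probability $p_j(\mathcal Z_\omega(u_j))$ and otherwise stops. It stops at $u_l$ at the latest. Its occupation law, for Brownian $\omega$, is
$$\nu_\tau(f)=\frac1{\mathbb E\tau}\,\mathbb E\int_0^\tau f(\mathcal Z_\omega(u))\,du.$$

**Lemma A4.** *Every $\nu\in\mathcal K_\kappa(\gamma)$ on $\mathbb R^k$ is a weak limit of occupation laws of simple rules.*

**Proof.** We may allow measurable $p_j$, since approximating them in $L^1(\gamma)$ by continuous functions changes $\tau$ with arbitrarily small probability.

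By Theorem 2, $q=d\nu/d\gamma\in L^2(\gamma)$. Fix $s\in(0,1)$ and $b>0$, and take
$$u_j=s^{-\kappa j},\qquad p_0=\min(q/b,1),\qquad p_j=s^\kappa q/P_sq\quad(j\ge1).$$
Here $P_sq>0$ almost everywhere, and $p_j\le1$ by (3). By induction, the law of $\mathcal Z_\omega(u_j)$ on $\{\tau>u_j\}$ has $\gamma$-density $s^{\kappa j}q_j/b$ for $j<l$, where
$$q_0=\min(q,b),\qquad q_{j+1}=q\,P_sq_j/P_sq.$$

The deficits $d_j=q-q_j$ satisfy $0\le d_j\le q$ and $d_{j+1}P_sq=q\,P_sd_j$. By symmetry of $P_s$, the integral $\int d_jP_sq\,d\gamma$ does not depend on $j$. Since $d_j\le q\le s^{-\kappa}P_sq$,
$$\sup_j\int d_j^2\,d\gamma\le s^{-\kappa}\int(q-b)_+P_sq\,d\gamma\longrightarrow0\qquad(b\to\infty).\tag{14}$$

The unnormalized occupation measure is
$$\gamma+\frac1b\sum_{j<l}\int_1^{s^{-\kappa}}(q_j\gamma)P_{v^{-1/\kappa}}\,dv.$$
First choose $s$ so close to one that $\nu P_{s'}$ is weakly close to $\nu$ for all $s'\in[s,1]$. Then choose $b$ so that (14) is small. Finally choose $l$ so large that the first term is negligible after normalization. □

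**Proof of Theorem 3.** Enumerate $\mathcal C$. The set $\mathcal K_\kappa(\gamma)$ is separable and metrizable for convergence of finite-dimensional distributions. Let $(\nu^{(k)})_{k\ge1}$ list a countable dense subset, with each element repeated infinitely often. Let $(Y_t)_{t\in\mathbb Z}$ be independent with law $\mu$. We construct the binary digits of $X_t$ in stages. Stage $k$ chooses a horizon $n_k$ and supplies the remaining digits up to position $b_{n_k}$.

*The construction.* At stage $k$, call the string of digits already constructed at time $t$ the *parent* at time $t$. It has $J$ possible values, with $J=1$ at the first stage. Let $\xi_t=(\mathbb 1_{\{Y_t\in C_i\}}-\mu(C_i))_{i\le k}$. By Lemma A4, choose a simple rule $\tau$ such that $\nu_\tau$ is within $1/k$ of the $k$-dimensional marginal of $\nu^{(k)}$, in the bounded Lipschitz metric. For large $n$, put
$$D=2^{b_n}/J,\qquad r=\big\lceil m_n\sqrt{(\log n)/D}\,\big\rceil.$$
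The hypotheses give $r\to\infty$, $r=o(m_n)$ and $m_n\log n=o(rD)$.

Attach three new independent variables to each time: a label, uniform on $D$ values; a uniform randomizer; and a reset mark, present with probability $n^{-2}$. The visits to each parent are divided into *episodes* as follows.

- If the parent at time $t$ has no running episode, one starts, with the label and the randomizer of time $t$.
- Let $\omega$ be the polygonal path whose value at $j/r$ is $r^{-1/2}$ times the sum of $\xi$ over the first $j$ visits to this parent from time $t$ on. Apply $\tau$ to $\omega$, using the randomizer. The episode consists of the first $\lceil r\tau\rceil$ of these visits.
- A reset mark ends all running episodes.

The new digits of $X_t$ encode the label of the current episode. Resets occur arbitrarily far in the past, so this is well defined. Whether visit $j+1$ belongs to the episode depends on its responses only through the first $j$.

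After all stages, $X_t$ is therefore a fixed function of the earlier responses and of the auxiliary variables up to time $t$. The sequence is a factor of an i.i.d. sequence, so it is stationary and ergodic, and $Y_t$ is independent of $\mathfrak G_{t-1}$. The parents and episode boundaries of a stage do not depend on the labels of that stage. Hence each new group of digits is uniform given the earlier groups, and $X_t$ is uniform.

*The law at stage $k$.* We show that, with $J$ and $\tau$ fixed, the law of the first $k$ coordinates of $Z_{n,T}$ tends to $\nu_\tau$ as $n\to\infty$. We may condition on the absence of resets in $[1,n]$. Then at most $n/r+J$ episodes start in $[1,n]$, and each has $O(r)$ visits. At most $2J$ episodes meet $[1,n]$ without being contained in it. Any family of episodes of expected size $o(n/r)$ can be ignored.

Given that an episode starts at time $t$, optional skipping shows that its path $\omega$ is a rescaled i.i.d. random walk, independent of its randomizer. For bounded Lipschitz $f$, Donsker's theorem and the continuity of the $p_j$ give
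$$\mathbb E\sum_{0\le j<\lceil r\tau\rceil}\big(f(\mathcal Z_\omega(j/r))-\nu_\tau(f)\big)=o(r).$$
Summing over the episodes that start in $[1,n]$ gives $o(n)$. It remains to show that, at visit $j+1$ of an episode, $Z_{n,t}$ may be replaced by $\mathcal Z_\omega(j/r)$.

Discard the episodes that last more than $\sqrt{rm_n}$ units of time. At most $Jn/\sqrt{rm_n}=o(n/r)$ of them lie in $[1,n]$. Discard also those whose cell was visited, at a positive time, during the $4m_n\log n$ units of time before their start. Since the label is newly drawn, this has conditional probability at most $(4m_n(\log n)/r+2)/D\to0$.

In a remaining episode, the weights inherited from earlier visits to the cell sum to at most $1/n$. The total discount factor over the episode is $1-o(1)$. By (1), at visit $j+1$,
$$(1-o(1))\kappa_nj\le V_t\le1+\kappa_nj.$$
Let $w_1\le\dots\le w_j\le1$ be the weights, at this visit, of the earlier responses of the episode, and put $w_0=0$. Multiplying the factors $\theta$ gives $w_i=(i/j)^a+o(1)$, uniformly for $\varepsilon r\le i\le j$. Summation by parts gives
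$$Z_{n,t}=\sqrt{r/V_t}\,\sum_{i=1}^j(w_i-w_{i-1})\Big(\omega\big(\tfrac jr\big)-\omega\big(\tfrac{i-1}r\big)\Big)+o(1),\qquad j\ge\varepsilon r.$$
The measures that put mass $w_i-w_{i-1}$ at $(i-1)/j$ converge weakly to $\Theta$. Hence $Z_{n,t}-\mathcal Z_\omega(j/r)\to0$, uniformly over $j\ge\varepsilon r$ and over $\omega$ in any compact set. The laws of $\omega$ are tight, and the visits with $j<\varepsilon r$ make up a fraction $O(\varepsilon)$ of all times. The convergence follows.

*Conclusion.* Choose $n_k>n_{k-1}$ so large that $D\ge2$ and the law just considered is within $1/k$ of $\nu_\tau$. Later stages do not change the cell of any $X_t$ in $\mathcal A_{n_k}$. Every $\nu\in\mathcal K_\kappa(\gamma)$ is therefore a finite-dimensional limit of $Z_{n,T}$ along a subsequence.

The sequence satisfies (A1)–(A4) with $\pi=1$ and $L=0$, so $W_n=Z_{n,T}$. Theorem 1(i) upgrades the convergence to $\ell^\infty(\mathcal C)$. Conversely, Theorem 1(ii), integrated over $x$, and (12) show that every limit lies in $\mathcal K_\kappa(\gamma)$. Step 4 of the proof of Theorem 1 covers (A5)(ii). □

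**Proof of Proposition 1.** We use the same scheme of parents, labels and resets, with independent signs $Y_t$. Stage $k$ now produces a vector $x_{k,t}$ with finitely many values. Different stages use orthogonal subspaces of $\ell^2$. The parent is $(x_{1,t},\dots,x_{k-1,t})$, with at most $J$ values, and $X_t=\sum_kg_kx_{k,t}$, where $0<g_{k+1}\le g_k/24$.

At stage $k$, take $D=(k+2)^3J^2$ labels and orthonormal vectors $e_1,\dots,e_{k+k^2},e_1',\dots,e_D'$. An episode with label $i$ consists of $k+k^2$ successive groups of $r$ visits.

- Group $j\le k$ is placed at $2e_i'+e_j$.
- Let $j^*$ be the first of these $k$ groups with the largest sum of responses.
- Group $j>k$ is placed at $2e_i'+e_{j^*}+0.8\,e_j$.

These vectors have norm less than $3$, and distinct ones are at least $0.8$ apart.

Put $n_k=kJ(k+k^2)r$. The number of possible values of $(x_{1,t},\dots,x_{k,t})$ has a bound $J'$ that does not depend on $r$. Choose $r\ge k$ so that $n_k>n_{k-1}$ and $n_k\ge4^kJ'$. Set $h_n=g_k$ for $n_k\le n<n_{k+1}$.

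Points that share their first $k$ components are within $g_k/2$ of each other. The values of these components that have probability below $2^{-k}/J'$ carry total mass at most $2^{-k}$. The Borel–Cantelli lemma gives (ii).

Take $n=n_k$. With probability $1-O(1/k)$, there is no reset in $[1,n]$, the at most $(k+2)J$ episodes meeting $[1,n]$ have distinct labels, and $T$ lies in a group $j>k$ of an episode contained in $[1,n]$.

Ignore the later stages for a moment. Then group $j^*$ is at distance $0.8g_k$ from $X_T$, and the earlier members of group $j$ are at distance zero. All other sample points are at distance at least $0.8\sqrt2\,g_k>g_k$. The statistic equals
$$\frac{K(0.8)S^*+K(0)S'}{\big(K(0.8)^2r+K(0)^2r'\big)^{1/2}},$$
where $S^*$ is the largest of the first $k$ group sums, and $S'$ is the sum of the $r'<r$ earlier responses in group $j$.

Given that an episode starts, its responses are independent signs. Summing over starting times shows that $S^*/\sqrt r\to\infty$ in probability and $S'/\sqrt r=O_{\mathbb P}(1)$ as $k\to\infty$. The later stages only increase distances, by at most $12g_{k+1}$. By continuity of $K$, we may choose $g_{k+1}$ so small that they change the statistic by at most one. This proves (iii). □

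**Proof of Corollary 1.** By Theorem 1, $N_T\to\infty$ and $\widehat\mu_T(C)-\mu(C\mid X_T)\to0$ in probability. Let $\sigma(x)^2=\mu(C\mid x)(1-\mu(C\mid x))$, which is continuous by (A2). By (4), the event in (i) implies $|W_n(C)|\ge z\sigma(X_T)-o_{\mathbb P}(1)$, and the event in (ii) implies $\|W_n\|\ge z-o_{\mathbb P}(1)$.

Pass to a convergent subsequence along which the upper limit is attained, and apply the portmanteau theorem. Given $X=x$, the limiting closed events have probabilities at most $\psi_\kappa(z)$ and $\Psi_\kappa(p)$. This follows from Theorem 2 and the continuity of $\psi_\kappa$, or from $\nu_x=\gamma_x$ when $\kappa=0$.

Both events are measurable with respect to $\mathfrak G_{t-1}$ when $T=t$. Conditioning on $\delta_T=0$ therefore amounts to weighting by a constant multiple of $1-\pi(X_T)$. This weight passes to the limit as in Step 3 of the proof of Theorem 1, and the bounds hold for almost every $x$, so they are preserved.

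Finally, equality in (i) follows from Theorem 3, along a subsequence with limit $\nu^*$. □
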